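# Diversified super-replication of basket options is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cheapest static hedge of a European basket call when vanilla calls trade at bid and ask prices and the hedge must hold a net position of at least 0.05 in each tier of strikes. Peña, Vera, and Zuluaga wrote this problem as a linear program of linear size. Without the tier constraints, the resulting upper bound has a closed form. We show that with them the exact bound is much harder to compute, even for arbitrage-free quotes. First, when the number of assets is unrestricted, it can be computed in strongly polynomial time if and only if general linear programs can be solved in strongly polynomial time. Second, for $n\ge5$ assets with $m\ge4$ positive strikes each, the worst-case number of linear pieces of the bound, as a function of the basket's strike, is $n^{\Theta(m)}$. It is at most $nm+2$ without the constraints. Third, four assets and integer data of magnitude $O(m^2)$ suffice to produce $2^{\Omega(m)}$ pieces, and to make it P-complete to decide whether every optimal hedge buys a given option.

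*Keywords:* Basket options, arbitrage bounds, bid-ask spreads, parametric linear programming, P-completeness

## 1. Introduction

Static-arbitrage bounds describe the prices that a derivative can take without reference to a model of the underlying assets. For a European basket call, the upper bound is the cost of the cheapest portfolio of cash and listed vanilla calls whose payoff dominates that of the basket call. This bound is generally regarded as well understood (see, e.g., Abou Daya, Bernard, and Vanduffel (2026)). Explicit solutions were found by Hobson, Laurence, and Wang (2005); d'Aspremont and El Ghaoui (2006); and Peña, Vera, and Zuluaga (n.d.). Here, we ask how much of this simplicity survives when the hedge is subject to practical restrictions.

The work closest to ours is that of Peña, Vera, and Zuluaga (2012). They describe the super-replicating portfolios by a linear system whose size is proportional to the number of quotes. This gives a linear program that accommodates bid-ask spreads and side constraints. Their example of a side constraint is *diversification*: for each $j$, the net position in the $j$-th calls of all the assets must be at least $0.05$. Restrictions of other kinds appear in Fahim and Huang (2016) and in Armstrong, Pennanen, and Rakwongwan (2018), and a duality theory with bid-ask spreads is developed by Liang, Nutz, Sheng, and Tissot-Daguette (2026). We know of no earlier complexity lower bound for the diversified problem.

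The diversification constraints have coefficients 0 and 1, disjoint supports, and a common right-hand side. One might therefore hope to replace the linear program by a formula or by a sorting procedure, as one can without them. In this article we give three obstructions to such an improvement.

- A strongly polynomial algorithm for the diversified bound, with any number of assets, would give one for all of linear programming (Theorem 3). Whether the latter exists is the ninth problem of Smale (1998).
- For $n\ge5$ and $m\ge4$, the bound can have $n^{\Omega(m)}$ linear pieces as a function of the strike, and it never has more than $n^{O(m)}$ (Theorem 4).
- Exponentially many pieces and P-completeness already occur with four assets and small integer data (Theorem 5).

All three rest on a construction that turns a system of three-term convexity inequalities into arbitrage-free quotes (see Lemma 2).

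Several of our tools come from other settings. Linear programming is P-complete by Dobkin, Lipton, and Reiss (1979), and parametric linear programs can have exponentially many pieces by Murty (1980). Other special classes of linear programs were shown to be universal by De Loera and Onn (2006) and by Průša and Werner (2015). We obtain many pieces by composing zigzag maps, as in Telgarsky (2016) and in the spirit of the deformed products of Amenta and Ziegler (1999). We store a computation in the digits of one number, as in Karloff and Ruzzo (1989) and Siegelmann and Sontag (1995). The difficulty here is that the form of the linear program is prescribed. We may choose only strikes and quotes, the quotes must be free of arbitrage, and every tier enters the dual objective with the same weight.

The rest of the article has three sections. Section 2 formulates the problem and states the results. Section 3 illustrates the construction with a small market. Section 4 contains the proofs.

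## 2. Static-arbitrage upper bounds with diversification constraints

A *market* has $n$ assets. On asset $i$, calls are listed at strikes $0=K_{i0}<K_{i1}<\dots<K_{im}$, with bid and ask prices $\underline p_{ij}\le\overline p_{ij}$. The calls with second index $j$ form *tier* $j$, so tier 0 consists of the forwards. All options have the same maturity, and the interest rate is zero. The cheapest super-replicating portfolio for the basket call with weights $\omega>0$ and strike $\kappa$ solves

$$
\begin{array}{ll}
\min\limits_{z,y} & z+\displaystyle\sum_{i=1}^n\sum_{j=0}^m\left(\overline p_{ij}y_{ij}^+-\underline p_{ij}y_{ij}^-\right)\\[3mm]
\text{s.t.} & z+\displaystyle\sum_{i=1}^n\sum_{j=0}^m y_{ij}(s_i-K_{ij})^+\ge(\omega\cdot s-\kappa)^+\quad\text{for all }s\in\mathbb R^n_+ .
\end{array}\tag{1}
$$

Here $z$ is cash and $y_{ij}=y_{ij}^+-y_{ij}^-$ is the position in a call, split into its positive and negative parts. The diversification constraints of Peña et al. (2012, eq. (7)) are

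$$
\sum_{i=1}^n y_{ij}\ge\delta,\qquad j=0,\dots,m,\qquad\text{where }\delta=0.05.\tag{2}
$$

Let $U(\kappa)$ be the optimal value of (1)–(2). By Peña et al. (2012, Theorem 2), this problem is a linear program with $O(nm)$ variables and constraints.

A market is *arbitrage-free* if no portfolio has a nonnegative payoff and a negative cost. The markets that we construct have a stronger property: some probability distribution prices every option between its bid and its ask. We write $e$ for the vector of all ones. A *piece* of a piecewise linear function is a maximal nondegenerate interval on which it is affine.

### 2.1. The bound without diversification

We first record the closed form that serves as our benchmark. It is a routine extension of the formulas of Hobson et al. (2005) and Peña et al. (n.d.), and it remains valid under limits on the individual positions.

**Proposition 1.** *Assume the market is arbitrage-free. Add to (1) the limits $\ell_{ij}\le y_{ij}\le u_{ij}$, where $\ell_{ij}\le0\le u_{ij}$ may be infinite and $\sum_j u_{ij}\ge\omega_i$. Then the optimal value is*

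$$
\max_{0\le\tau\le1}\ \sum_{i=1}^n\varphi_i(\tau)-\tau\kappa,\qquad
\varphi_i(\tau):=\min\Big\{\sum_j(\overline p_{ij}+\tau K_{ij})v_j:\ 0\le v_j\le u_{ij},\ \sum_jv_j=\omega_i\Big\}.\tag{3}
$$

*As a function of $\kappa$, it has at most $nm(m+1)/2+2$ pieces. Without limits, $\varphi_i(\tau)=\omega_i\min_j(\overline p_{ij}+\tau K_{ij})$ and there are at most $nm+2$ pieces.*

### 2.2. Markets that encode butterfly inequalities

We now turn to the construction behind our lower bounds. A *butterfly inequality* in the variables $x_1,\dots,x_m$ has the form

$$
x_l\ge(1+\rho)x_k-\rho x_j-c,\qquad j<k<l,\quad\rho>0,\quad0\le c\le1.\tag{4}
$$

We call the tiers $j$, $k$ and $l$ its *left wing*, *body* and *right wing*. A *chain* is a set of such inequalities whose open intervals $(j,l)$ are pairwise disjoint. A *butterfly system* consists of $w\ge1$ chains and a vector $b\in[-1,1]^m$. Its value function is

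$$
W(\theta):=\min\{e\cdot x-\theta x_1:\ b\le x\le e,\ x\text{ satisfies all the inequalities of the system}\}.\tag{5}
$$

Note that $x=e$ is always feasible.

**Lemma 2.** *Assume a butterfly system with $w$ chains and an integer $n\ge w+1$ are given, and let $\varepsilon=1/(8(m+1))$. Then there is an arbitrage-free market with $n$ assets and tiers $0,\dots,m$ such that, for $\omega=e$,*

$$
U(\kappa)=F-\frac\kappa2+\varepsilon\delta\big(m-W(\kappa/\delta)\big),\qquad0\le\kappa\le1.\tag{6}
$$

*Here $F$ is the sum of the forward prices. The market depends on $b$ only through the ask prices $\overline p_{nj}=\varepsilon(1-b_j)$, $j=1,\dots,m$.*

Our first application of Lemma 2 is a converse to the linear programming formulation of Peña et al. (2012).

**Theorem 3.** *Let $A\xi\le h$ be an integer system in $q$ unknowns, where $A$ has $N$ nonzero entries and no zero row or column. In strongly polynomial time one can construct an arbitrage-free market with $2q+3$ assets and $O(N)$ tiers, and a number $\overline U$, such that for $\omega=e$*

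$$
A\xi\le h\text{ has a real solution}\iff U(1/100)=\overline U.
$$

*Consequently, $U$ can be computed in strongly polynomial time on all arbitrage-free markets if and only if linear programming can be solved in strongly polynomial time.*

The next result is unconditional. It determines the number of pieces of $U$ up to a constant factor in the exponent.

**Theorem 4.** *Let $n\ge5$ and $m\ge4$.*

*(a) There is an arbitrage-free market in which $U$, with $\omega=e$, has more than*
$$\big(\lceil2n/3\rceil-2\big)^{\lfloor m/2\rfloor-1}\ge(n/3)^{\lfloor m/2\rfloor-1}$$
*pieces.*

*(b) In every arbitrage-free market and for every $\omega>0$, the function $U$ has at most $2^{O(m)}n^{3m+6}$ pieces.*

The quotes in Theorems 3 and 4(a) have many digits, and Theorem 3 uses many assets. The last result needs neither feature.

**Theorem 5.** *There is a constant $C_0$ for which the following holds. Consider arbitrage-free markets with $n=4$ and $\omega=e$ in which all strikes and quotes are integers in $[0,C_0m^2]$.*

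*(a) For all large $m$, there is such a market in which $U$ has $2^{\Omega(m)}$ pieces.*

*(b) Given such a market, an integer $\kappa\in[1,C_0m^2]$ and a listed option, it is P-complete under logspace reductions to decide whether every optimal solution of (1)–(2) is long that option. Moreover, $U(\kappa)$ cannot be computed exactly on these instances in polylogarithmic time with polynomially many processors unless $\mathrm P=\mathrm{NC}$.*

**Remark 1.** *Theorem 4 also limits the depth of formulas. Consider expressions in $\kappa$ built from scalar multiples and from sums, maxima and minima of two terms, with constants that may depend on the market in any way. An expression of depth $d$ has at most $4^d$ pieces. Hence the worst-case depth needed for $U$ is $\Theta(m\log n)$ when $n\ge5$ and $m\ge4$. Depth $O(\log(nm))$ suffices for (3).*

**Remark 2.** *Our lower bounds are worst-case statements about the exact bound and exactly optimal hedges. They do not rule out fast approximation.*

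## 3. Some examples

### 3.1. A market with one butterfly

Take $m=3$, $b=(-1,0,0)$, and the single inequality $x_3\ge\frac54x_2-\frac14x_1$. For a given $x_1=t$, the best choice in (5) is $x=(t,0,(-t/4)^+)$. Hence
$$W(\theta)=\min\{\theta-\tfrac34,\ 0,\ 1-\theta\}.$$
Table 1 shows a market produced by Lemma 2, with all amounts of money multiplied by 32.

*Table 1: Quotes, and an optimal diversified hedge for the basket call with strike 1.2. The hedge holds no cash and costs 91.55.*

| Asset | Tier | Strike | Bid | Ask | Position |
|---|---|---|---|---|---|
| 1 | 0 | 0 | 84 | 84 | 0.9625 |
| 1 | 1 | 32 | 67 | 69 | 0.05 |
| 1 | 2 | 160 | 21 | 23 | −0.0625 |
| 1 | 3 | 192 | 7 | 9 | 0.05 |
| 2 | 0 | 0 | 8 | 8 | 1 |
| 2 | 1 | 32 | 0 | 2 | 0 |
| 2 | 2 | 64 | 0 | 1 | 0.1125 |
| 2 | 3 | 96 | 0 | 1 | 0 |

For $0\le\kappa\le32$, the bound without diversification is $92-\frac{15}{32}\kappa$. With diversification, (6) gives

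$$
U(\kappa)=\max\left\{92.1875-\tfrac{17}{32}\kappa,\ \ 92.15-\tfrac{16}{32}\kappa,\ \ 92.1-\tfrac{15}{32}\kappa\right\}.
$$

The hedge in Table 1 shows the mechanism. The butterfly spread $(\frac14,-\frac54,1)$ on asset 1 costs nothing. It helps to meet the requirements in tiers 1 and 3, but it leaves a deficit in tier 2, which is covered with calls on asset 2. With more assets, such a deficit can be covered by another butterfly, and so the decisions in distant tiers become linked.

### 3.2. Markets with thirty assets

The DJX data of Peña et al. (2012) have $n=30$ and up to $m=8$ positive strikes per asset. For a market with these dimensions, the bound without diversification has at most 242 pieces. In the market of Theorem 4(a), the diversified bound has more than $18^3=5832$. For $m=40$, the corresponding numbers are $1202$ and $18^{19}>10^{23}$.

## 4. Proofs

### 4.1. Proof of Proposition 1.

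Put $f_i(s)=\sum_jy_{ij}(s-K_{ij})^+$. The constraint in (1) says that

$$
z+\tau\kappa+\sum_i\inf_{s\ge0}\big(f_i(s)-\tau\omega_is\big)\ge0\qquad\text{for }\tau=0,1.\tag{7}
$$

We first eliminate short positions. Given a feasible $(y,z)$, let $g_i$ be the largest convex nondecreasing function below $f_i$ on $\mathbb R_+$. Replacing $f_i$ by $g_i$ does not change the infima in (7).

Extend $f_i$ and $g_i$ as constants to $s<0$. The slope of $g_i$ jumps only at strikes where $g_i=f_i$, and there it jumps by no more than the slope of $f_i$. Thus
$$g_i(s)=g_i(0)+\sum_jy'_{ij}(s-K_{ij})^+\qquad\text{with }0\le y'\le y^+.$$
It follows that $y'$ respects the limits, and that the cost of $y$ is the cost of $y'$ plus the cost of $y-y'$. The latter is at least $\sum_ig_i(0)$, because $\sum_i(f_i-g_i)\ge0$ and there is no arbitrage. So $(y',z+\sum_ig_i(0))$ is feasible and costs no more than $(y,z)$.

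For $y\ge0$ we have $\inf f_i=0$, and linear programming duality gives
$$\sup_{s\ge0}\big(\omega_is-f_i(s)\big)=\min\Big\{\sum_jK_{ij}v_{ij}:\ 0\le v_{ij}\le y_{ij},\ \sum_jv_{ij}=\omega_i\Big\}.$$
The ask prices are nonnegative, so we may take $y=v$. The optimal value is therefore the minimum of
$$\sum_{i,j}\overline p_{ij}v_{ij}+\Big(\sum_{i,j}K_{ij}v_{ij}-\kappa\Big)^+$$
over $0\le v\le u$ with $\sum_jv_{ij}=\omega_i$ for each $i$. The minimax theorem now gives (3).

The maximum in (3) is attained at $0$, at $1$, or at a breakpoint of some $\varphi_i$. At such a breakpoint, two of the $m+1$ lines $\overline p_{ij}+\tau K_{ij}$ cross. Without limits, $\varphi_i$ is a multiple of their lower envelope, which has at most $m$ breakpoints. Both counts follow. $\square$

### 4.2. Proof of Lemma 2.

The idea is to quote each inequality as a butterfly spread, using one asset for each chain, and to let the last asset enforce the bounds $x\ge b$. The multiplier of constraint (2) in tier $j\ge1$ is then $\varepsilon(1-x_j)$.

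*The market.* Add empty chains so that there are $n-1$ in all. Fix $i<n$. Choose strikes with $K_{i1}=1$, with consecutive gaps at least 1, and with

$$
K_{il}-K_{ik}=\rho(K_{ik}-K_{ij})\quad\text{for each inequality (4) of chain }i.\tag{8}
$$

This can be done from left to right. For each inequality, pick $\Delta$ with $\min\{\Delta,\rho\Delta\}\ge l-j$, and put $K_{ik}=K_{ij}+\Delta$ and $K_{il}=K_{ik}+\rho\Delta$. Let every other strike exceed its predecessor by 1.

The *nodes* of asset $i$ are tier 1 and the wings of the inequalities of chain $i$. No node lies strictly between the two wings of an inequality of that chain. Consider the probability distribution with mass $1/2$ at $0$, mass $4\varepsilon$ at the strike of each node, and the remaining mass at $K_{im}+1$. That remaining mass is at least $4\varepsilon$.

Let $G_i(K)$ be the expected payoff of the call with strike $K$ under this distribution, and put $G_{ij}=G_i(K_{ij})$. Then $G_{ij}\ge4\varepsilon$ and $G_{i1}=G_{i0}-1/2$. Also, $G_i$ is affine between the wings of each inequality of chain $i$.

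Set $\underline p_{i0}=\overline p_{i0}=G_{i0}$. For $j\ge1$, set

$$
\overline p_{ij}=G_{ij}+\begin{cases}\varepsilon&\text{if $j$ is a node,}\\3\varepsilon&\text{otherwise,}\end{cases}
\qquad
\underline p_{ij}=G_{ij}+\begin{cases}\varepsilon\left(1-\frac c{1+\rho}\right)&\text{if $j$ is a body in chain }i,\\-\varepsilon&\text{otherwise.}\end{cases}
$$

Here $c$ and $\rho$ belong to the inequality with body $j$. For the last asset, set $K_{nj}=j$ and $\underline p_{n0}=\overline p_{n0}=1/4$. For $j\ge1$, set $\underline p_{nj}=0$ and $\overline p_{nj}=\varepsilon(1-b_j)$.

*Absence of arbitrage, and "$\ge$" in (6).* Let $x$ be feasible in (5). For $i<n$, let $\psi_i$ be the piecewise linear interpolant that equals $0$ at $0$, equals $x_j$ at the strike of each node $j$, and vanishes from $K_{im}+1$ on. Its slopes lie in $[-2,2]$, so they jump by at most 4. Hence $C_i:=G_i+\varepsilon\psi_i$ is convex.

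The function $C_i$ vanishes from $K_{im}+1$ on and has slope $-1/2+\varepsilon x_1$ on $[0,1]$. Therefore $C_i(K)=\mathbb E(S_i-K)^+$ for a random variable $S_i$ with values in $\{0\}\cup[1,\infty)$ and
$$\mathbb P(S_i>0)=1/2-\varepsilon x_1\ge1/4.$$
Let $S_n\in\{0,1\}$ have mean $1/4$. Couple these variables so that all of them vanish when $S_1=0$.

Put $\lambda_0=0$ and $\lambda_j=\varepsilon(1-x_j)\ge0$ for $j\ge1$. Then

$$
\underline p_{ij}\le\mathbb E(S_i-K_{ij})^++\lambda_j\le\overline p_{ij}\qquad\text{for all }i,j.\tag{9}
$$

Indeed, this is clear for $j=0$, and for $i=n$ it follows from $b\le x\le e$. In the other cases the middle term is $G_{ij}+\varepsilon(\psi_i(K_{ij})+1-x_j)$. This lies in $[G_{ij}-\varepsilon,G_{ij}+3\varepsilon]$, and it equals $G_{ij}+\varepsilon$ at a node. At the body $k$ of an inequality of chain $i$, (4) and (8) give
$$\psi_i(K_{ik})=\frac{\rho x_j+x_l}{1+\rho}\ge x_k-\frac c{1+\rho},$$
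which is the required comparison with the bid.

Taking $x=e$ in (9) shows that the market is arbitrage-free. For general $x$ and $0\le\kappa\le1$, (9) shows that each feasible solution of (1)–(2) costs at least

$$
\mathbb E(e\cdot S-\kappa)^++\delta\sum_j\lambda_j=F-\kappa\left(\tfrac12-\varepsilon x_1\right)+\varepsilon\delta(m-e\cdot x).
$$

Maximizing over $x$ gives "$\ge$" in (6).

*"$\le$" in (6).* Write the inequalities of the system as $Bx\ge-c$, where $c$ is now the vector of their constants. Note that $Be=0$. Put $\theta=\kappa/\delta$, and let $e_1$ be the first unit vector. By duality in (5), there are $\mu,\alpha,\beta\ge0$ with

$$
e-\theta e_1=B^{\mathsf T}\mu+\alpha-\beta,\qquad W(\theta)=-c\cdot\mu+b\cdot\alpha-e\cdot\beta.
$$

Form a portfolio from three parts.

1. Buy $1-\kappa$ forwards and $\kappa$ calls with strike 1 on asset 1, and one forward on each other asset. This super-replicates the basket call, because $(1-\kappa)s_1+\kappa(s_1-1)^+\ge(s_1-\kappa)^+$. It costs $F-\kappa/2+\varepsilon\kappa$.
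2. For the $r$-th inequality, take $\delta\mu_r$ times the positions $(\rho,-1-\rho,1)$ in tiers $(j,k,l)$ of the corresponding asset. The payoff is nonnegative by (8). Since $G_i$ is affine between the wings, the cost is $\delta\mu_r\varepsilon c_r$.
3. Buy $\delta\alpha_j$ calls in tier $j$ of asset $n$, for $j=1,\dots,m$.

The net position is $n-\kappa\ge\delta$ in tier 0, and $\delta(1+\beta_j)\ge\delta$ in tier $j\ge1$. So the portfolio is feasible. Netting positions cannot increase the cost, which is thus at most
$$F-\kappa/2+\varepsilon\delta\,(\theta+c\cdot\mu+e\cdot\alpha-b\cdot\alpha).$$
From $Be=0$ we get $e\cdot\alpha=m-\theta+e\cdot\beta$. Hence this expression equals the right-hand side of (6). $\square$

### 4.3. Computing with butterfly systems.

The proofs of the theorems use two claims. The first gives a condition under which (5) can be solved from left to right. The second uses this condition to run programs.

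Designate a set $I\ni1$ of *input* tiers, none of which is a right wing. For $t\in\prod_{j\in I}[b_j,1]$, define $x(t)$ recursively. If $l\in I$, let $x_l(t)=t_l$. Otherwise, let $x_l(t)$ be the maximum of $b_l$ and the right-hand sides of all the inequalities (4) with right wing $l$. Put $V(t)=e\cdot x(t)$.

A *selection* picks one term of this maximum for each $l\notin I$. Let $T$ be the strictly lower triangular matrix whose row $l$ holds the coefficients of the variables in the selected term. The rows of the input tiers are zero. Define $D\in\mathbb R^m$ by

$$
D_j=1+\sum_{l>j}T_{lj}D_l.\tag{10}
$$

We call the system *damped* if $x(t)\le e$ for all $t$, and $D_l>0$ for every $l\notin I$ and every selection.

**Claim 1.** *In a damped system, $W(\theta)=\min_t\,(V(t)-\theta t_1)$. Assume also that $I=\{1\}$ and that $1/4\le D_1\le1$ for every selection. Then:*

*(a) $x(b_1)$ is optimal in (5) for $\theta=1/5$;*

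*(b) if some linear function of $x(t)$ has $P$ pieces in $t$, then $W$ has more than $P$ pieces on $[0,1/\delta]$.*

*Proof of Claim 1.* The point $x(t)$ is feasible. Choose a selection that attains all the maxima at $t$. For any feasible $x$, put
$$\chi=(\mathrm{Id}-T)(x-x(t)).$$
For $l\notin I$, the entry $\chi_l$ is the slack of $x$ in the selected constraint, so $\chi_l\ge0$. For $j\in I$, we have $\chi_j=x_j-t_j$. By (10),
$$e\cdot x-V(t)=D\cdot\chi.$$
Hence $x(t)$ is the unique minimizer of $e\cdot x$ among the feasible points with inputs $t$. This gives the formula for $W$. It also shows that $V$ is convex, with subgradient $(D_j)_{j\in I}$ at $t$.

Under the additional assumptions, the slopes of $V$ lie in $[1/4,1]$, which gives (a). If $V$ is affine on an interval, then a convex combination of the minimizers at its ends is again a minimizer. By uniqueness, $x(t)$ is affine there. So $V$ has at least $P$ pieces. Their slopes are distinct, and each of them is a breakpoint of $W$ in $(0,1/\delta)$. This gives (b). $\square$

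A *program* acts on real registers $R_1,\dots,R_w$. The first $q\ge1$ registers start at inputs $t_j\in[b_j,1]\subseteq[-1,1]$, and the others start at 0 or 1. Its instructions have the forms

$$
R_a\leftarrow0,\qquad R_a\leftarrow\alpha R_a,\qquad R_a\leftarrow\alpha R_a+\beta R_{a'},\qquad R_a\leftarrow(\alpha R_a+\beta R_{a'})^+.
$$

Here $a'\ne a$, and the coefficients are rationals whose absolute values lie in $[1/H,H]$ for some integer $H\ge1$. Put $\gamma=1/(128H^2)$.

We translate a program into a butterfly system by appending tiers. All the constants $c$ are zero. At each moment, register $a$ has a *current tier*, where $x(t)$ equals $\sigma_aR_a$ for a known number $\sigma_a\ne0$. At the start, this is tier $a$. Tiers $1,\dots,q$ are the inputs, with $\sigma_a=1$. For the other registers we take $\sigma_a=1/2$ and $b_a\in\{0,1/2\}$.

To multiply the value in a current tier $j$ by $-\rho$, we append two tiers. The first is a *pivot* $k$ with $b_k=0$. The second is a tier $l$ with $b_l=-1$ and inequality (4), and it becomes current. Since $x_k(t)=0$, we get $x_l(t)=-\rho x_j(t)$ whenever $|\rho x_j(t)|\le1$. With one or two such steps, each with $\rho\le1/4$, we can *rescale* a register by any factor $f$ with $0<|f|\le1/16$. If $f<0$, use $\rho=-f$. If $f>0$, use $\rho=1/4$ and then $\rho=4f$.

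The $i$-th instruction is translated as follows.

- For $R_a\leftarrow0$, append a tier with lower bound 0 and no inequality.
- For $R_a\leftarrow\alpha R_a$, rescale register $a$ by $\gamma^i\alpha/\sigma_a$.
- For the other two forms, first rescale register $a$ by $-4\gamma^i\alpha/\sigma_a$, and then register $a'$ by $4\gamma^i\beta/(5\sigma_{a'})$. Let $j<k$ be their current tiers. Append a tier $l$ with the inequality $x_l\ge\frac54x_k-\frac14x_j$. Take $b_l=0$ if the instruction has a positive part, and $b_l=-1$ otherwise. The new value of $\sigma_{a'}$ is $4\gamma^i\beta/5$.

In each case, the last tier appended becomes the current tier of register $a$, and the new value of $\sigma_a$ is $\gamma^i$.

**Claim 2.** *The resulting system is damped. It has $w$ chains and at most nine new tiers per instruction. In the last tier of instruction $i$, $x(t)$ equals $\gamma^i$ times the result of that instruction. Moreover, $7/16\le D_j\le1$ for every input tier $j$ and every selection.*

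*Proof of Claim 2.* Before instruction $i$, all the scales satisfy $|\sigma_a|\ge\gamma^{i-1}/(2H)$. So every rescaling factor has absolute value at most $8\gamma H^2=1/16$, as required. By induction, the right-hand side of each inequality lies in $[-1/4,1/4]$ at $x(t)$. Thus $x(t)\le e$, and the lower bounds $-1$ of the appended tiers are never active. In the third case above, the right-hand side is $\gamma^i(\alpha R_a+\beta R_{a'})$. This proves the statement about values.

Assign each inequality to the register whose current tier is its left wing. The inequalities assigned to one register form a chain.

It remains to bound $D$. A tier other than a pivot is the left wing of at most one inequality, and that inequality has $\rho\le1/4$. It is also the body of at most one inequality. Such an inequality has $\rho=1/4$, and its right wing is never a body, since a register is rescaled just before it supplies a body. No right wing is a pivot. Backward induction in (10) now gives, for every tier that is not a pivot,

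$$
\tfrac7{16}=1-\tfrac14\cdot\tfrac94\ \le\ D_j\ \le\ 1+\tfrac54=\tfrac94,\qquad\text{and}\qquad D_j\le1\ \text{ if $j$ is not a body.}
$$

The input tiers are not bodies. A pivot is never a left wing, so it has $D_k\ge1$. $\square$

### 4.4. Proof of Theorem 3.

Let $A_i$ be the $i$-th row of $A$, and put $M=\prod_i(1+|h_i|+\|A_i\|_1)$. By Cramer's rule, if $A\xi\le h$ is solvable, then it has a solution $\xi=Mt$ with $t\in[-1,1]^q$.

Use $q$ input registers with $b_j=-1$, a register $Y=1$, and a register $Z=0$. For each row $i$, set $Z\leftarrow0$ and subtract $h_iY$ if $h_i\ne0$. Then add the terms $MA_{ij}R_j$ with $A_{ij}\ne0$ one at a time, taking the positive part in the last addition. The program has $O(N)$ instructions.

Apply Claim 2. The positive parts are never used by later instructions, so the value of every other tier is affine in $t$. Hence

$$
V(t)=V_0+\sum_{j=1}^qD_jt_j+\sum_i\gamma_i\,(MA_i\cdot t-h_i)^+.
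$$

Here $V_0$ is a constant and each $\gamma_i$ is a power of $\gamma$. The vector $D$ belongs to the selection that picks the lower bound at the positive parts and the inequality at all other right wings. In particular, $7/16\le D_j\le1$ for $j\le q$.

We next cancel the linear term. Put $\rho_1=D_1-1/5$ and $\rho_j=D_j$ for $2\le j\le q$, so that $0<\rho_j\le1$. Append one pivot $k$. For each $j\le q$, append a tier $l$ with $b_l=-1$ and the inequality
$$x_l\ge(1+\rho_j)x_k-\rho_jx_j,$$
placed in a chain of its own. This tier has the value $-\rho_jt_j\in[-1,1]$.

The enlarged system has $2q+2$ chains. It is still damped: among the old tiers, only the inputs have their entries of $D$ changed, and the new entries are at least 1. By Claim 1,

$$
W(1/5)=V_0+\min_{t\in[-1,1]^q}\sum_i\gamma_i\,(MA_i\cdot t-h_i)^+.
$$

This equals $V_0$ exactly when $A\xi\le h$ is solvable. Lemma 2 gives the required market, with
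$$\overline U=F-1/200+\varepsilon\delta(m-V_0).$$
The construction takes a number of arithmetic operations that is polynomial in $N$. All its numbers have bit length polynomial in that of the input, since $M$, $H$ and the $O(N)$ powers of $\gamma$ do.

A strongly polynomial algorithm for $U$ therefore gives a strongly polynomial test for the solvability of linear inequalities. Such a test solves linear programs by the standard reduction (see, e.g., Schrijver (1986, Chapter 10)). One writes down the primal-dual system, turns its inequalities into equations one at a time whenever solvability is preserved, and solves the resulting equations. The converse holds because (1)–(2) is an explicit linear program of size $O(nm)$. $\square$

### 4.5. Proof of Theorem 4.

*Part (a).* The idea is that two interlaced polygonal approximations of a parabola differ by a zigzag. Each pair of tiers will apply one such zigzag to the difference of the preceding pair.

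Put $R=\lceil2n/3\rceil-1\ge3$ and $N=\lfloor m/2\rfloor-1$, and define

$$
\eta=\frac1{8mR},\qquad\nu_1=\frac1R,\qquad\nu_{s+1}=\frac{\eta\nu_s}{R-1}.
$$

Let $I=\{1\}$, $b_2=0$, and $b_j=-1$ for $j\ne2$. For $s=1,\dots,N$ and $r=1,\dots,R$, impose

$$
\begin{aligned}
x_{2s+1}&\ge x_{2s}+\eta r\,(x_{2s}-x_{2s-1})-\eta\nu_s\Big(\frac{r^2+1}2+\frac1{R-1}\Big)&&\text{if $r$ is odd,}\\
x_{2s+2}&\ge x_{2s}+\eta r\,(x_{2s}-x_{2s-1})-\eta\nu_s\,\frac{r^2}2&&\text{if $r$ is even.}
\end{aligned}\tag{11}
$$

These are butterfly inequalities with $\rho\le1/(8m)$ and $0\le c\le1/(8m)$. Each odd $r$ gives one chain. Each even $r$ gives two, according to the parity of $s$. The number of chains is therefore at most $3R/2<n$.

We check that the system is damped. As long as the earlier values lie in $[-1,1]$, each right-hand side in (11) is within $3/(8m)$ of $x_{2s}$. Since $x_2(t)=0$, we get $|x_l(t)|\le3/16$ for $2\le l\le2N+2$. In particular, the bounds $-1$ are inactive in these tiers. If $m$ is odd, the last tier is isolated and plays no role.

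For every selection, we have
$$\tfrac34\le D_{2s-1}\le1,\qquad1\le D_{2s}\le1+3(N+1-s).$$
This is clear for $s=N+1$. If it holds for $s+1$, then $D_{2s+1}+D_{2s+2}\le2m$. So (10) gives $1-\frac14\le D_{2s-1}\le1$ and $1\le D_{2s}\le D_{2s+2}+2+\frac14$, which is the statement for $s$. Thus all the assumptions of Claim 1 hold.

Now put $d_s=(x_{2s}(t)-x_{2s-1}(t))/\nu_s$. For $d\in[1,R]$, let $o(d)$ be the distance from $d$ to the nearest odd integer in $[1,R]$. The distance to the nearest even one is $1-o(d)$. Since $rd-r^2/2=(d^2-(d-r)^2)/2$, the maxima in (11) are attained at these nearest integers. Hence, if $d_s\in[1,R]$,

$$
x_{2s+2}(t)-x_{2s+1}(t)=\eta\nu_s\left(\frac{o(d_s)^2-(1-o(d_s))^2+1}2+\frac1{R-1}\right).
$$

That is,
$$d_{s+1}=1+(R-1)\,o(d_s).$$
This map sends each of the $R-1$ intervals $[r,r+1]$ affinely onto $[1,R]$, with alternating orientations. As $t$ ranges over $[-1,-1/R]$, the number $d_1=-Rt$ ranges over $[1,R]$. So $d_{N+1}$ has at least $(R-1)^N$ pieces in $t$. Claim 1(b) and Lemma 2 give (a), since $R-1\ge n/3$ for $n\ge5$.

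*Part (b).* We dualize (2) and show that each vertex of the dual is determined by $O(m)$ options. For $\lambda\in\mathbb R_+^{m+1}$, consider the shifted quotes
$$\overline a_{ij}=\overline p_{ij}-\lambda_j,\qquad\underline a_{ij}=\underline p_{ij}-\lambda_j.$$
Problem (1)–(2) is feasible and bounded below. By linear programming duality, $U(\kappa)$ is the maximum over $\lambda\ge0$ of $\delta\,e\cdot\lambda$ plus the value of (1) at the shifted quotes. That value is $-\infty$ if the shifted quotes admit an arbitrage. Otherwise it is given by Proposition 1.

The shifted quotes are arbitrage-free exactly when the following familiar conditions hold for each asset (compare Davis and Hobson (2007); Gerhold and Gülüm (2020)). We omit the index $i$.

$$
\begin{aligned}
&\overline a_j\ge0,\qquad\underline a_k\le\overline a_j\quad(j<k),\qquad\underline a_k\le\overline a_l+K_l-K_k\quad(k<l),\\
&(K_l-K_j)\,\underline a_k\le(K_l-K_k)\,\overline a_j+(K_k-K_j)\,\overline a_l\quad(j<k<l).
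\end{aligned}\tag{12}
$$

They are necessary, since each one says that a call, a spread or a butterfly with nonnegative payoff has nonnegative cost.

Conversely, assume (12). Let $C$ be the largest convex function on $\mathbb R$ with slopes in $[-1,0]$ and $C(K_j)\le\overline a_j$ for all $j$. Its graph consists of a ray of slope $-1$, some segments joining points $(K_j,\overline a_j)$, and a horizontal ray. So (12) gives $C\ge0$ and $C(K_k)\ge\underline a_k$ for all $k$. We can write $C(K)=\mathbb E(S-K)^++C(\infty)$ with $S\ge0$. Doing this for each asset, we see that a portfolio costs at least its expected payoff plus $\sum_iC_i(\infty)\sum_jy_{ij}$. Both terms are nonnegative if the payoff is.

The construction of $C$ shows more. For any subset of the options on an asset, conditions (12) hold if and only if there are nonnegative numbers $C_j\in[\underline a_j,\overline a_j]$ whose consecutive difference quotients are nondecreasing and lie in $[-1,0]$. This lifted description uses $O(1)$ inequalities per option.

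Let $\mathcal P$ be the polyhedron of all $(\lambda,\tau,\zeta)$ that satisfy $\lambda\ge0$, $0\le\tau\le1$, conditions (12), and $\zeta_i\le\overline a_{ij}+\tau K_{ij}$ for all $i,j$. Then

$$
U(\kappa)=\max\{\delta\,e\cdot\lambda+\omega\cdot\zeta-\tau\kappa:\ (\lambda,\tau,\zeta)\in\mathcal P\}.
$$

Since $\mathcal P$ contains no line, it suffices to count the pairs $(\lambda,\tau)$ that occur at its vertices.

At a vertex, some constraint on each $\zeta_i$ is tight. Use one such constraint to eliminate each $\zeta_i$. The remaining tight constraints become equations in $(\lambda,\tau)$, and some $m+2$ of them determine $(\lambda,\tau)$. Each involves at most three options. Let $Q$ be the set of options involved, so that $|Q|\le3m+6$.

Define $\mathcal P_Q$ in the same way as $\mathcal P$, using only the options in $Q$ and the variables $\zeta_i$ of their assets. Reset each of these $\zeta_i$ to the minimum of $\overline a_{ij}+\tau K_{ij}$ over the options in $Q$. The chosen equations still follow from constraints that are tight at the resulting point. So this point is a vertex of $\mathcal P_Q$.

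By the lifted description, $\mathcal P_Q$ is a projection of a polyhedron with $O(m)$ inequalities. It therefore has at most $2^{O(m)}$ vertices. Finally, the number of possible sets $Q$ is at most

$$
\sum_{r\le3m+6}\binom{n(m+1)}r\le n^{3m+6}\Big(1+\frac1n\Big)^{n(m+1)}\le3^{m+1}n^{3m+6}.\qquad\square
$$

### 4.6. Proof of Theorem 5.

We use programs with three registers: an input $X=t\in[0,1]$, a register $Y=1$, and a register $Z=0$. Their coefficients come from a fixed finite set. Claim 2 and Lemma 2 turn such a program into a market with four assets.

*Size of the data.* Before each instruction, insert the trivial instructions $X\leftarrow X$, $Y\leftarrow Y$ and $Z\leftarrow Z$. Every register then gets a new current tier at least once in any four consecutive instructions. Hence the ratios $\rho$ come from a fixed finite set of rationals, and the differences $l-j$ in (4) are bounded.

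We can therefore use one constant $\Delta$ throughout the proof of Lemma 2, chosen so that all the strikes are integers. The strikes and quotes are then $O(m)$. The quotes are multiples of $\varepsilon/2$, because $c=0$ and $b_j\in\{-1,0,1/2\}$. Now multiply all amounts of money by $100/\varepsilon=800(m+1)$. The strikes, the quotes and the basket strike $\kappa=1/100$ become integers of magnitude $O(m^2)$. This change of unit affects neither the number of pieces nor the optimal option positions.

*Part (a).* Repeat the following four instructions $N$ times:

$$
Z\leftarrow0,\qquad Z\leftarrow Z+2X,\qquad Z\leftarrow(Z-Y)^+,\qquad X\leftarrow2X-2Z.
$$

Each round replaces $X$ by $\min\{2X,2-2X\}$, so the final value has $2^N$ pieces in $t$. The system has $O(N)$ tiers, and isolated tiers with lower bound 0 can be added to reach any larger $m$. Claims 1(b) and 2 and Lemma 2 give (a).

*Part (b).* The problem is in P: compute $U(\kappa)$, and then minimize the given position over the optimal solutions.

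For hardness, we reduce from the circuit value problem for NOR circuits, which is P-complete (see Greenlaw, Hoover, and Ruzzo (1995)). The circuit has gates $1,\dots,N$. Each gate has two inputs, which are constants or earlier gates. The question is whether gate $N$ is true.

We run the program at $t=0$ and maintain the following invariant at the start of stage $g$:

$$
Y=5^{-g},\qquad X=\sum_{h=g}^Nd_h5^{-h}.
$$

Here $d_h\in\{0,1,2\}$ is 2 minus the number of inputs of gate $h$ that are true constants or true gates with index less than $g$. Thus gate $g$ is true exactly when $d_g=2$. Also,
$$d_gY\le X<(d_g+\tfrac12)Y.$$

To establish the invariant for $g=1$, first set $Z\leftarrow Z+Y$. For $h=1,\dots,N$, set $Z\leftarrow Z/5$ and perform $X\leftarrow X+Z$ exactly $d_h$ times. Then set $Y\leftarrow Y/5$.

For $d\in\{1,2\}$, let $\mathrm{Test}(d)$ be the sequence

$$
Z\leftarrow0,\qquad Z\leftarrow Z+Y,\qquad Z\leftarrow(dZ-X)^+,\qquad Z\leftarrow(Y-2Z)^+.
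$$

It ends with $Z=Y$ if $X\ge dY$, and with $Z=0$ if $X\le(d-\frac12)Y$. Stage $g<N$ consists of three steps.

1. Run $\mathrm{Test}(2)$ and set $X\leftarrow X-2Z$.
2. For $h=g+1,\dots,N$, set $Z\leftarrow Z/5$ and perform $X\leftarrow X-Z$ once for each wire from $g$ to $h$.
3. Run $\mathrm{Test}(1)$, and set $X\leftarrow X-Z$ and $Y\leftarrow Y/5$.

If gate $g$ is true, the first two steps clear its digit and update the digits of its successors. If it is false, they leave $X$ unchanged and the third step clears its digit. So the invariant is maintained.

At stage $N$ we have $X=d_NY$. The program ends with the instruction
$$X\leftarrow(3Y-2X)^+.$$
The argument of this positive part is negative if gate $N$ is true, and positive if it is false. The instruction creates the last tier $m$, which has $b_m=0$. The program has $O(N^2)$ instructions, and both the program and the market can be written down in logarithmic space.

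Take $\kappa=1/100$, so that $\theta=1/5$. By Claim 1(a), $x(0)$ is optimal in (5). Consider a second market, obtained by changing $b_m$ to $-1$. By Lemma 2, it differs from the first only in having a higher ask price $\overline p_{4m}$.

Suppose gate $N$ is true. Then the only butterfly inequality containing $x_m$ is slack at $x(0)$, and $x_m$ can be lowered in the second system. So $W(1/5)$ is strictly smaller there, and $U(\kappa)$ is strictly larger. Every optimal hedge in the first market must have $y_{4m}>0$, since otherwise it would cost the same in the second market.

Suppose gate $N$ is false. Then the bound $x_m\ge0$ is inactive at $x(0)$, so relaxing it leaves $x(0)$ optimal. The two markets have the same bound $U(\kappa)$. An optimal hedge in the second market must have $y_{4m}\le0$, since otherwise it would cost less than $U(\kappa)$ in the first. This hedge is also optimal in the first market.

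Hence gate $N$ is true if and only if every optimal hedge in the first market has $y_{4m}>0$. Gate $N$ is also true if and only if the two markets have different bounds, which proves the last assertion. $\square$

## References

Abou Daya, M. H., Bernard, C., Vanduffel, S., 2026. Feasible sub-replicating portfolios for basket options via the block rearrangement algorithm. arXiv:2611.26119.

Amenta, N., Ziegler, G. M., 1999. Deformed products and maximal shadows of polytopes. Contemporary Mathematics 223, 57–90.

Armstrong, J., Pennanen, T., Rakwongwan, U., 2018. Pricing index options by static hedging under finite liquidity. arXiv:1803.02486.

d'Aspremont, A., El Ghaoui, L., 2006. Static arbitrage bounds on basket option prices. Math. Program. A 106 (3), 467–489.

Davis, M. H., Hobson, D., 2007. The range of traded option prices. Mathematical Finance 17 (1), 1–14.

De Loera, J. A., Onn, S., 2006. All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. 17 (3), 806–821.

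Dobkin, D., Lipton, R. J., Reiss, S., 1979. Linear programming is log-space hard for P. Information Processing Letters 8 (2), 96–97.

Fahim, A., Huang, Y.-J., 2016. Model-independent superhedging under portfolio constraints. Finance and Stochastics 20 (1), 51–81.

Gerhold, S., Gülüm, I. C., 2020. Consistency of option prices under bid-ask spreads. Mathematical Finance 30 (2), 377–402.

Greenlaw, R., Hoover, H. J., Ruzzo, W. L., 1995. Limits to Parallel Computation: P-Completeness Theory. Oxford University Press.

Hobson, D., Laurence, P., Wang, T. H., 2005. Static-arbitrage upper bounds for the prices of basket options. Quantitative Finance 5 (4), 329–342.

Karloff, H. J., Ruzzo, W. L., 1989. The iterated mod problem. Information and Computation 80 (3), 193–204.

Liang, B., Nutz, M., Sheng, S., Tissot-Daguette, V., 2026. Bid–ask martingale optimal transport. arXiv:2603.24605.

Murty, K. G., 1980. Computational complexity of parametric linear programming. Math. Program. 19, 213–219.

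Peña, J., Vera, J. C., Zuluaga, L. F., 2012. Computing arbitrage upper bounds on basket options in the presence of bid-ask spreads. European Journal of Operational Research 222 (2), 369–376.

Peña, J., Vera, J. C., Zuluaga, L. F., n.d. Closed-form solutions to static-arbitrage upper bounds on basket options. Technical report, Tepper School of Business, Carnegie Mellon University. Available at Optimization Online.

Průša, D., Werner, T., 2015. Universality of the local marginal polytope. IEEE Trans. Pattern Anal. Mach. Intell. 37 (4), 898–904.

Schrijver, A., 1986. Theory of Linear and Integer Programming. Wiley.

Siegelmann, H. T., Sontag, E. D., 1995. On the computational power of neural nets. J. Comput. System Sci. 50 (1), 132–150.

Smale, S., 1998. Mathematical problems for the next century. Mathematical Intelligencer 20 (2), 7–15.

Telgarsky, M., 2016. Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, 1517–1539.
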